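# The leading constant in the average number of steps of the self-dual simplex algorithm on Gaussian linear programs

Claude

*Autonomous unpublished manuscript*

Let $\rho(m,n)$ be the expected number of pivot steps of the self-dual simplex algorithm, started from the all-ones vector, on a linear program with $m$ constraints, $n$ variables and independent standard normal coefficients. Megiddo bounded $\rho(m,n)$ by a function of the smaller dimension. We determine its asymptotic value: $\rho(m,n)=(\kappa(m/n)+o(1))m^{3/2}$ as $m\to\infty$, uniformly over all $n\ge m$. The function $\kappa$ is positive and continuous on $[0,1]$ and is given by an explicit one-dimensional integral. We also prove that $\lim_{n\to\infty}\rho(m,n)$ exists for every $m$ and is asymptotic to $\kappa(0)m^{3/2}$.

*Key words:* Average-case analysis, Lemke's algorithm, order statistics, Mehler kernel.

## 1. Introduction

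We study Dantzig's self-dual algorithm [7], in Lemke's form [9], with the starting vector $e=(1,\dots,1)^T$. The coefficients are independent standard normal variables. For counting steps, this is equivalent to Smale's spherically symmetric model [11].

Smale showed that $\rho(m,n)$ grows at most like a power of $\ln n$ when $m$ is fixed. Megiddo [10] removed the dependence on $n$. His bound is super-exponential in $m$, and he left open whether the starting vector $e$ gives a polynomial average. Dadush and Huiberts [6] list his result as the best known for this algorithm and model.

More is known for other methods. Lexicographic starting vectors give $O(\min(m,n)^2)$ steps [1, 2, 12], with a matching lower bound under stronger assumptions [2]. The power $3/2$ of the dimension occurs in Borgwardt's analysis [5] of shadows of Gaussian polyhedra. His estimates, like those of smoothed analysis [3, 6], concern different algorithms and grow with the larger dimension.

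Our aim is the asymptotic value of $\rho$, including the constant and its dependence on the shape of the problem. We prove in Theorem 6.2 that

$$\lim_{m\to\infty}\ \sup_{n\ge m}\left|\frac{\rho(m,n)}{m^{3/2}}-\kappa\Big(\frac mn\Big)\right|=0,$$

with $\kappa$ given by (6.3). Since $\rho$ is symmetric, this covers every way in which both dimensions can grow. Numerical integration gives $\kappa(1)\approx0.67$ and $\kappa(0)\approx0.31$. In Megiddo's regime, where $m$ is fixed and $n\to\infty$, Theorem 6.3 strengthens boundedness to convergence and gives the asymptotic value of the limit.

We start as Smale and Megiddo do, with a change of variables of Kac–Rice type, and our normalized variables are adapted from [10]. We then treat the primal and dual solutions symmetrically. Their interaction is a Mehler kernel, which factors after one integration by a known identity [8, 13]. This gives an exact formula for $\rho$ in which $m$ and $n$ enter only through two independent normal order statistics (Section 3). The formula also involves truncated normal vectors, which occur in the replica calculation of Berg and Engel [4] for random games. Sections 4 and 5 estimate the integrand, and Section 6 passes to the limit.

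## 2. Preliminaries

The algorithm follows an optimal basis of the problem

$$\text{maximize }(c-\lambda e)^Tx\quad\text{subject to}\quad Ax\le b+\lambda e,\ x\ge0,$$

where $A\in R^{m\times n}$, as $\lambda$ decreases from $\infty$. It stops when $\lambda=0$ or when an optimum ceases to exist.

A *basis of order $k$* consists of a set $I$ of $k$ rows and a set $J$ of $k$ columns. Put $B=A_{IJ}$ and define $x,y\in R^k$ by

$$Bx-b_I=\lambda e,\qquad c_J-B^Ty=\lambda e.\tag{2.1}$$

The basic variables are the components of $x$ and $y$, the primal slacks $b_i+\lambda-A_{iJ}x$ $(i\notin I)$, and the dual slacks $y^TA_{Ij}-c_j+\lambda$ $(j\notin J)$. An *endpoint* is a basis together with a basic variable that vanishes at some $\lambda>0$ at which all the others are nonnegative.

Endpoints are the feasible bases of Lemke's algorithm that contain the artificial column. Smale's formula, as stated in [10, Section 2], says that $\rho(m,n)$ is the expected number of endpoints, and we count steps in this way. Counting a final pivot at $\lambda=0$ would add at most 1. Counting only changes of the optimal basis would halve the number, up to an additive 1.

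An endpoint has *type s* if the vanishing variable is a primal slack, and *type x* if it is a component of $x$. Let $N_k^s(m,n)$ and $N_k^x(m,n)$ be the expected numbers of such endpoints of order $k$. The substitution $(A,b,c)\mapsto(-A^T,-c,-b)$ exchanges primal and dual, so

$$\rho(m,n)=\sum_k\big[N_k^s(m,n)+N_k^x(m,n)+N_k^s(n,m)+N_k^x(n,m)\big].\tag{2.2}$$

Until Section 6 we therefore allow either dimension to be the larger. Two terms need separate treatment.

**Proposition 2.1.** *We have $N_0^s\le1$ and $N_1^x\le2$. Both tend to 0 when $n\to\infty$ with $m$ fixed. They tend to $1$ and $1-2^{-n}$, respectively, when $m\to\infty$ with $n$ fixed.*

**Proof.** In both cases the primal solution is zero. Hence $\lambda=\max_i(-b_i)$, and the maximizing row $i$ is determined. In the second case $y$ is a nonnegative end of the interval $\{y:A_{ij}y\ge c_j-\lambda\text{ for all }j\}$, which leaves at most two choices of the column.

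If $n\to\infty$, then with probability tending to 1 some $j$ has $c_j>\lambda$ and $A_{ij}<0$, and both counts vanish. If $m\to\infty$, then with probability tending to 1 we have $\lambda>\max(0,c_1,\dots,c_n)$. The first count is then 1. The second is 1 if some $A_{ij}$ is negative and 0 otherwise. ∎

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $\langle u\rangle=1+u$. The symbols $C$ and $\lesssim$ involve constants that are absolute or depend only on a fixed exponent $p$.

An *overshoot at level $u\ge0$* is distributed as $g-u$, where $g$ is standard normal conditioned on $g>u$. With $h=\phi/\bar\Phi$, its density is $h(u)\exp(-ut-t^2/2)$ for $t>0$. Its mean, second moment and variance are

$$r=h-u,\qquad q=1-ur,\qquad\sigma^2=1-rh.$$

In particular $r\le1$ and $\langle u\rangle/3\le h\le\langle u\rangle$. Since $t^2/2\ge t-1/2$,

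$$\langle u\rangle\text{ times an overshoot has density at most }2\exp(-t).\tag{2.3}$$

As $u\to\infty$ this scaled variable tends, with all its moments, to a standard exponential variable. Thus $h\sim u$, $r\sim1/u$, $q\sim2/u^2$ and $\sigma^2\sim1/u^2$.

Finally, for $0<\omega<1$ and $p>0$, define

$$H(\omega;s,t)=\frac{\omega^2(s^2+t^2)+2\omega st}{2(1-\omega^2)},\qquad M=\frac{\exp(-H)}{\sqrt{1-\omega^2}},\qquad G_p(s)=\int_0^\infty t^{p-1}\exp(-st-t^2/2)\,dt.$$

The Mehler kernel $M$ is the standard bivariate normal density with correlation $-\omega$, divided by $\phi(s)\phi(t)$. We use the following known identity.

**Proposition 2.2** ([13, (2.1)]; see also [8]). *For $p,s,t>0$,*

$$\Gamma(p)\int_0^1\omega^{p-1}M(\omega;s,t)\,d\omega=G_p(s)G_p(t).$$

The references state it for parabolic cylinder functions, which are related to $G_p$ by $G_p(s)=\Gamma(p)\exp(s^2/4)D_{-p}(s)$.

## 3. A representation of $N_k^s$ and $N_k^x$

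Fix a type and an order $1\le k\le\min(m,n)$. Assume $k<m$ for type s and $k\ge2$ for type x. We call such orders *regular*. By symmetry, take $I=J=\{1,\dots,k\}$ and let the vanishing variable be the slack of row $k+1$ (type s) or $x_k$ (type x).

For $\lambda>0$ and nonzero $x,y\ge0$, put

$$\bar\alpha=(1+\|x\|^2)^{-1/2},\quad\alpha=\bar\alpha\|x\|,\quad\bar\beta=(1+\|y\|^2)^{-1/2},\quad\beta=\bar\beta\|y\|,$$

$$\delta=\lambda\bar\alpha,\quad\varepsilon=\lambda\bar\beta,\quad\omega=\alpha\beta,\quad\Delta=1-\omega^2,\quad D=\alpha^2\bar\beta^2+\beta^2\bar\alpha^2.$$

The map $(\lambda,\|x\|,\|y\|)\mapsto(\delta,\varepsilon,\omega)$ is a bijection onto $(0,\infty)^2\times(0,1)$. Indeed, $\lambda$ is recovered as the unique root exceeding $\max(\delta,\varepsilon)$ of

$$(1-\delta^2/\lambda^2)(1-\varepsilon^2/\lambda^2)=\omega^2,\tag{3.1}$$

and the two factors are $\alpha^2$ and $\beta^2$. Differentiation gives

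$$d\delta\,d\varepsilon\,d\omega=\lambda\bar\alpha^2\bar\beta^2D\;d\lambda\,d\|x\|\,d\|y\|.\tag{3.2}$$

The directions $\hat x=x/\|x\|$ and $\hat y=y/\|y\|$ range over the nonnegative part of the unit sphere, with $\hat x_k=0$ for type x. These sets carry surface measure, or unit mass when they are single points. Put $S=e^T\hat x$ and $T=e^T\hat y$, so that $1\le S,T\le\sqrt k$.

Let $Z_1=\det B$. For type s, let $Z_2=\det[B^+,e]$, where $B^+$ is $B$ with the row $A_{k+1,J}$ appended. For type x, let $Z_2$ be the determinant of $B$ with its last column replaced by $e$. Write $E_0$ for Gaussian expectation, with $\lambda,x,y$ fixed, conditional on (2.1) and, for type s, on the vanishing of the slack. Define

$$W_k=\frac{E_0|Z_1Z_2|}{k!\,\varepsilon D}\times\begin{cases}1/h(\varepsilon)&\text{(type s)},\\ \ell/(\alpha h(\delta))&\text{(type x)},\end{cases}$$

where $\ell$ is the expected norm of a vector of $k-1$ independent overshoots at level $\varepsilon$.

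We now make the arguments of $W_k$ random.

1. Let $\delta$ be the $(k+1)$st largest (type s) or the $k$th largest (type x) of $m$ independent standard normal variables.
2. Independently, let $\varepsilon$ be the $k$th largest of $n$ such variables.
3. If $\delta,\varepsilon>0$, draw $(\hat x,\hat y,\omega)$ with density proportional to $\omega^{k-1}M(\omega;\delta T,\varepsilon S)$. Otherwise put $W_k=0$.

We also put $W_k=0$ when $k$ is not regular.

**Proposition 3.1.** *For either type and every regular $k$, $N_k(m,n)=EW_k$.*

**Proof.** Fix $A$. For type s, change variables from $(b_1,\dots,b_{k+1},c_J)$ to $(\lambda,x,y)$. For type x, change from $(b_I,c_J)$ to $(\lambda,x_1,\dots,x_{k-1},y)$. The old variables are block triangular linear functions of the new ones, with Jacobian $|Z_1Z_2|$.

Now average over $A$ and the remaining data. The other primal and dual slacks are independent, and are nonnegative with probabilities $\Phi(\delta)$ and $\Phi(\varepsilon)$, respectively. Hence

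$$N_k^s=(m-k)\binom mk\binom nk\int\Phi(\delta)^{m-k-1}\Phi(\varepsilon)^{n-k}\,\bar\alpha\phi(\delta)\,\psi\,E_0|Z_1Z_2|\,d\lambda\,dx\,dy,$$

$$N_k^x=k\binom mk\binom nk\int\Phi(\delta)^{m-k}\Phi(\varepsilon)^{n-k}\,\psi\,E_0|Z_1Z_2|\,d\lambda\,dx\,dy.$$

Here $\psi$ is the joint density of the left sides of (2.1) at $(\lambda e,\lambda e)$. After multiplication by $\bar\alpha$ and $\bar\beta$, those sides are standard normal vectors with cross-covariance $-\omega\hat y\hat x^T$. Therefore

$$\psi=(\bar\alpha\bar\beta)^k\phi(\delta)^k\phi(\varepsilon)^kM(\omega;\delta T,\varepsilon S).$$

For type s, polar coordinates and (3.2) give

$$\bar\alpha\psi\,d\lambda\,dx\,dy=\frac{\phi(\delta)^k\phi(\varepsilon)^k}{\varepsilon D}\,\omega^{k-1}M\;d\delta\,d\varepsilon\,d\omega\,d\hat x\,d\hat y.$$

For type x there is one factor $\|x\|=\alpha/\bar\alpha$ fewer, so $\psi\,d\lambda\,dx\,dy$ equals the right side divided by $\alpha$.

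By Proposition 2.2,

$$\int\omega^{k-1}M\,d\omega\,d\hat x\,d\hat y=\frac1{(k-1)!}\int G_k(\delta T)\,d\hat y\int G_k(\varepsilon S)\,d\hat x.$$

In polar coordinates again,

$$\phi(\delta)^k\int G_k(\delta T)\,d\hat y=\int_{R_+^k}\prod_i\phi(\delta+\eta_i)\,d\eta=\bar\Phi(\delta)^k.$$

Likewise $\phi(\varepsilon)^k\int G_k(\varepsilon S)\,d\hat x$ equals $\bar\Phi(\varepsilon)^k$ for type s and $\ell\,\phi(\varepsilon)\bar\Phi(\varepsilon)^{k-1}$ for type x. The claim follows on collecting factors, because the $j$th largest of $N$ standard normal variables has density

$$f_{N,j}=jh\binom Nj\bar\Phi^{\,j}\Phi^{N-j}.\qquad∎\tag{3.3}$$

To describe the distribution in step 3, put

$$z=\max(\delta,\varepsilon),\qquad L=\langle\delta\rangle\langle\varepsilon\rangle\omega,\qquad Y=\frac{\omega^2(\delta^2+\varepsilon^2)+2\omega\delta\varepsilon}{\Delta},\qquad\vartheta=\min(z,1)+\frac1k.$$

**Proposition 3.2.** *The following hold conditionally on $\delta,\varepsilon>0$, uniformly in these variables.*

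(a) *$EL\lesssim1$, and $EL^{-p}\lesssim1$ for $0<p<k$.*

(b) *$E\Delta\lesssim\vartheta$, and $(EY^p)^{1/p}\lesssim\vartheta$ for every $p\ge1$.*

(c) *As $k\to\infty$, we have $\ell\sim\sqrt{kq(\varepsilon)}$ and, in probability,*

$$\frac{\omega^2}{q(\delta)q(\varepsilon)}\to1,\qquad\frac{T^2}k-\frac{r(\delta)^2}{q(\delta)}\to0,\qquad\frac{S^2}k-\frac{r(\varepsilon)^2}{q(\varepsilon)}\to0.$$

**Proof.** Let $\eta$ consist of $k$ independent overshoots at level $\delta$. Independently, for type s, let $\xi$ consist of $k$ independent overshoots at level $\varepsilon$. For type x, let $\xi$ consist of $k-1$ such overshoots and a zero, with its law reweighted by $\|\xi\|/\ell$. By (2.3), $\ell$ has order $\sqrt k/\langle\varepsilon\rangle$. The reweighting factor has bounded moments of every order and tends to 1 in probability as $k\to\infty$.

The preceding calculation shows that $(\hat x,\hat y)$ is distributed as the pair of directions of $(\xi,\eta)$. Repeating it with $k+p$ as the index in Proposition 2.2 gives

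$$E\omega^p=\frac{\Gamma(k)}{\Gamma(k+p)}\,E\|\xi\|^p\,E\|\eta\|^p\qquad(p>-k).\tag{3.4}$$

Repeating it with the arguments $s,t$ halved gives

$$E\exp\big(\tfrac34H(\omega;\delta T,\varepsilon S)\big)=E\exp\big(\tfrac12\delta e^T\eta+\tfrac12\varepsilon e^T\xi\big).\tag{3.5}$$

By (2.3), $\langle\delta\rangle\|\eta\|/\sqrt k$ has bounded moments of every positive order, and

$$\Pr\{\langle\delta\rangle\|\eta\|\le t\sqrt k\}\le\Pr\{\langle\delta\rangle e^T\eta\le tk\}\le(2tk)^k/k!\le(6t)^k.\tag{3.6}$$

Similarly $\Pr\{\langle\varepsilon\rangle\|\xi\|\le t\sqrt k\}\le(Ct)^k$. For type x, the reweighting supplies the last factor $Ct$. Now (3.4) gives (a).

Reweighting can only increase $E\|\xi\|^2$, so (3.4) gives $E\omega^2\ge q(\delta)q(\varepsilon)(k-1)/(k+1)$. Since $q(u)\ge1-u$, we obtain $E\Delta\lesssim\vartheta$.

An overshoot $O$ at level $u$ satisfies $E\exp(\frac34uO)\le\exp(C\min(u,1))$, by (2.3). Using Hölder's inequality for the reweighting, we see that (3.5) is at most $\exp(Ck\vartheta)$. As $k\vartheta\ge1$, it follows that $(EH^p)^{1/p}\lesssim k\vartheta$.

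Next, $\sqrt k/T$ has bounded moments of every order. It never exceeds $\sqrt k$, and by (3.6) it is at most $12\langle\delta\rangle\|\eta\|/\sqrt k$ outside an event of probability $2^{-k}$. The same argument, followed by the Cauchy–Schwarz inequality for type x, applies to $\sqrt k/S$. Since $Y\le2H/\min(S,T)^2$, this proves (b).

Part (c) follows from the law of large numbers for $\xi$ and $\eta$, which is uniform by (2.3), and from (3.4) with $p=1,2$. ∎

## 4. An estimation of the determinants

In this section $\lambda,x,y$ are fixed. Choose orthonormal bases beginning with $\hat y$ for the rows and with $\hat x$ for the columns. For type x, keep the $k$th unit vector as the last column basis vector. In these coordinates write

$$B=\begin{bmatrix}a&v^T\\f&B_0\end{bmatrix}.$$

The vector $e$ becomes $(T,e')$ in the row basis and $(S,e'')$ in the column basis, where $\|e'\|^2=k-T^2$ and $\|e''\|^2=k-S^2$.

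The equations (2.1) constrain $a$, $f$ and $v$ separately and do not involve $B_0$. Under $E_0$ the four blocks are therefore independent, $B_0$ is standard normal, and

$$f=\delta\alpha e'+\bar\alpha g,\qquad v=-\varepsilon\beta e''+\bar\beta g',\tag{4.1}$$

with standard normal vectors $g,g'$. The entry $a$ is normal with variance $(1+\|x\|^2+\|y\|^2)^{-1}$, and its mean is $\lambda(\|x\|T-\|y\|S)$ times that variance. Writing $a=\delta\alpha T+\bar\alpha a'$, we get

$$E_0a=\frac{\alpha\bar\beta^2\delta T-\beta\bar\alpha^2\varepsilon S}{\Delta},\qquad E_0a'=-\frac{\beta\bar\alpha(\varepsilon S+\omega\delta T)}{\Delta},\qquad\operatorname{Var}a'=\frac{\operatorname{Var}a}{\bar\alpha^2}=\frac{\bar\beta^2}{\Delta}.\tag{4.2}$$

For type s, the appended row is independent of these blocks. It has first entry $\delta\alpha+\bar\alpha g_0$, and $g_0$ and its other entries are independent standard normal variables.

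Subtracting $\delta\alpha$ times the column $e$ from the first column gives

$$Z_2=\pm\bar\alpha\det\begin{bmatrix}a'&T&\tilde v^T\\\tilde g&\tilde e&\tilde B\end{bmatrix},$$

where $\tilde B$ is a standard normal $l\times(l-1)$ matrix and the other symbols are as follows.

- For type s: $l=k$, $\tilde v=v$, $\tilde g=(g,g_0)$ and $\tilde e=(e',1)$.
- For type x: $l=k-1$, $\tilde g=g$, $\tilde e=e'$, and $\tilde v$ is $v$ without its last coordinate.

Expand $Z_1$ along its first column and $Z_2$ along its first two columns, and condition on everything except $B_0$ and $\tilde B$. In each expansion, distinct complementary minors are uncorrelated, because one contains a normal row absent from the other. A minor of order $j$ has second moment $j!$ if all its rows are normal. If it uses the top row, its second moment is $(j-1)!$ times the squared norm of that row. The conditional second moments of $Z_1$ and $Z_2$ are thus

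$$(k-1)!\,a^2+(k-2)!\,\|v\|^2\|f\|^2,\qquad\bar\alpha^2\big[(l-1)!\,\|a'\tilde e-T\tilde g\|^2+(l-2)!\,\|\tilde v\|^2\|\tilde g\wedge\tilde e\|^2\big].\tag{4.3}$$

Here $\|\tilde g\wedge\tilde e\|^2=\|\tilde g\|^2\|\tilde e\|^2-(\tilde g^T\tilde e)^2$, and terms containing $(-1)!$ are omitted.

Put

$$P=\bar\beta^2+\varepsilon^2\beta^2\frac{k-S^2}{k-1},\qquad Q=\bar\alpha^2+\delta^2\alpha^2\frac{k-T^2}{k-1}.$$

The fractions lie in $[0,1]$ and are read as 0 when $k=1$. Then $E_0\|v\|^2=(k-1)P$ and $E_0\|f\|^2=(k-1)Q$. Averaging (4.3) gives

$$U^2:=\frac{E_0Z_1^2}{k!}=\frac{E_0a^2+(k-1)PQ}{k},\tag{4.4}$$

$$V^2:=\frac{E_0Z_2^2}{\bar\alpha^2(l+1)!}=\frac{E_0a'^2+E_0\|\tilde v\|^2}{l}\Big(1-\frac{T^2}{l+1}\Big)+\frac{T^2}{l+1}.\tag{4.5}$$

With $\chi=E_0|Z_1Z_2|/(E_0Z_1^2\,E_0Z_2^2)^{1/2}\le1$, we have

$$W_k=\chi\,\frac{\bar\alpha UV}{\varepsilon D}\times\begin{cases}\sqrt{k+1}/h(\varepsilon)&\text{(type s)},\\ \ell/(\alpha h(\delta))&\text{(type x)}.\end{cases}\tag{4.6}$$

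It remains to evaluate $\chi$.

**Proposition 4.1.** *If $k\Delta$, $k-S^2$ and $k-T^2$ all tend to infinity, then $\chi\to2/\pi$.*

**Proof.** Call a change of $Z_i$ *negligible* if its $L^2$ norm is $o(1)$ times that of $Z_i$. Such a change alters $\chi$ by $o(1)$. We make three reductions.

First, replace $a$ and $a'$ by their means. This is negligible by (4.3), since

$$\operatorname{Var}a\le PQ/\Delta=o(kPQ),\qquad\operatorname{Var}a'=o(k\bar\beta^2)=o(E_0\|\tilde v\|^2).$$

For type s, also replace the entries $g_0$ and $1$ in the last row by zeros. This deletes some of the orthogonal terms in the expansion of $Z_2$. By (4.3) and $k-T^2\to\infty$, the remaining terms carry a fraction $1-o(1)$ of the second moment, so this change is negligible too.

Second, condition on $g$ and $v$. Consider a normal vector of growing dimension, with arbitrary mean and covariance a multiple of the identity. Its squared norm, divided by the expectation of that squared norm, tends to 1 in $L^2$. Applying this to each norm in (4.3) shows that both conditional second moments, divided by their expectations, tend to 1 in $L^1$. It therefore suffices to show that the conditional version of $\chi$ tends to $2/\pi$ in probability. For type x, the last coordinate of $v$ has second moment $\bar\beta^2+\varepsilon^2\beta^2=o(E_0\|v\|^2)$. So for both types we may fix $g$ and $v$ and assume $\|\tilde v\|/\|v\|\to1$.

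Third, rotating $\tilde v$ does not change the joint law of $(Z_1,Z_2)$, since the normal columns below it can be rotated as well. Take an independent standard normal $g''\in R^{k-1}$, and rotate $\tilde v$ to the direction of the corresponding coordinates of $g''$. The resulting vector $v$ differs from $\|v\|g''/\sqrt{k-1}$ by $o(\|v\|)$ in $L^2$. The determinants are affine in $v$, so by (4.3) replacing $v$ with the latter vector is negligible. Now divide the top row of both matrices by $\|v\|/\sqrt{k-1}$, which leaves $\chi$ unchanged.

Undo the column subtraction in $Z_2$. There are now two fixed columns in $R^k$: the common first column $d$, and the column $d'$ that came from $e$. They are almost surely linearly independent. All other columns $c_1,\dots,c_{k-1}$ are independent standard normal vectors.

For type x, let $\Xi$ be the cofactor vector of $(d,c_1,\dots,c_{k-2})$. Up to sign,

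$$Z_1=\Xi^Tc_{k-1},\qquad Z_2=\Xi^Td'.$$

For type s, extend $d$ and $d'$ by a zero, and let $\Xi\in R^{k+1}$ be the cofactor vector of $(d,c_1,\dots,c_{k-1})$. Up to sign,

$$Z_1=\Xi_{k+1},\qquad Z_2=\Xi^Td'.$$

In the latter case the last unit vector is orthogonal to both $d$ and $d'$.

In both cases the law of $\Xi$ is rotation invariant in $d^\perp$. Its length is independent of its direction and cancels from $\chi$. Up to constant factors, what remains is a coordinate of a uniform unit vector, paired with an independent normal variable (type x) or with an orthogonal coordinate (type s). After normalization this pair converges, with bounded fourth moments, to two independent standard normal variables. Hence $\chi\to(\sqrt{2/\pi})^2$. ∎

## 5. An estimation of $W_k$

To pass to the limit in Proposition 3.1 we need uniform integrability over all $k$, $m$ and $n$. Put

$$\theta=\sqrt{\alpha^2+\beta^2},\qquad\Omega=1+\frac1{\langle z\rangle\theta},\qquad\Theta=1+\frac{\sqrt\Delta+\sqrt Y+k^{-1/2}}{z}.$$

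**Proposition 5.1.** *For $\delta,\varepsilon>0$ we have*

$$(\Omega-1)^{-2}\ge\max(L,\langle z\rangle|\delta-\varepsilon|),\tag{5.1}$$

$$\frac{W_k}{\sqrt k}\lesssim\begin{cases}(1+Y)\,\Theta\,\Omega^2&\text{(type s)},\\ \langle\min(\delta,\varepsilon)\rangle(1+Y)^{3/2}\,\Theta\,\Omega/L&\text{(type x)}.\end{cases}$$

**Proof.** The definitions give $\max(\bar\alpha^2,\bar\beta^2)\le\Delta\le\bar\alpha^2+\bar\beta^2$, $D=\theta^2-2\omega^2$ and $\theta^2\ge2\omega$. Consequently

$$\tfrac12\theta^2\Delta\le D\le\theta^2\Delta,\qquad\frac{z^2}\Delta\le\lambda^2\le\frac{\delta^2+\varepsilon^2}\Delta,\qquad\frac1{\sqrt\Delta}\le1+\frac\omega{\sqrt\Delta}\le1+\frac{\sqrt Y}z.\tag{5.2}$$

Suppose that $\delta\ge\varepsilon$, or equivalently $\alpha\le\beta$. Then

$$\lambda^2\alpha^2=\lambda^2\omega^2+\varepsilon^2\alpha^2\le\lambda^2\omega^2+\delta\varepsilon\omega\le Y,\qquad\beta^2\ge1-\varepsilon^2/\delta^2\ge1-\varepsilon/\delta.$$

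By symmetry, we always have

$$\lambda\min(\alpha,\beta)\le\sqrt Y,\qquad\theta^2\ge|\delta-\varepsilon|/z.\tag{5.3}$$

Together with $\theta^2\ge2\omega$, this proves (5.1). It also gives $1\le2\Omega\langle\varepsilon\rangle\theta$, because either $z\le2\varepsilon$ or $\theta^2\ge1/2$.

By (4.2), (5.2) and (5.3),

$$\frac{|E_0a|}{\sqrt k}\le\frac{\lambda\bar\alpha\bar\beta\sqrt{2D}}\Delta\lesssim\frac{\lambda\bar\alpha\bar\beta\theta}{\sqrt\Delta},$$

$$\sqrt{PQ}\le\bar\alpha\bar\beta(1+\lambda\alpha)(1+\lambda\beta)\le\bar\alpha\bar\beta(1+\sqrt Y)(1+\lambda\theta).$$

Moreover, (5.2) gives $\Delta^{-1/2}\le\Theta$ and $(1+(k\Delta)^{-1/2})/\lambda\le2\Theta/\langle z\rangle$. Hence (4.4) yields

$$U\lesssim\bar\alpha\bar\beta(1+\sqrt Y)\Big(1+\frac1{\sqrt{k\Delta}}+\frac{\lambda\theta}{\sqrt\Delta}\Big)\lesssim\bar\alpha\varepsilon\theta(1+\sqrt Y)\Theta\Omega.$$

Similarly $|E_0a'|/\sqrt k\le(\beta\varepsilon+\omega\delta)/\sqrt\Delta\le\beta\varepsilon+2\sqrt Y$, while $\operatorname{Var}a'\le1$ and $P\le1+\varepsilon^2\beta^2$. By (4.5),

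$$V\lesssim(1+\sqrt Y)(1+\varepsilon\theta)\lesssim(1+\sqrt Y)\langle\varepsilon\rangle\theta\Omega.$$

Since $\bar\alpha^2\theta^2\le2D$, we conclude that

$$\frac{\bar\alpha UV}{\varepsilon D}\lesssim\langle\varepsilon\rangle(1+Y)\Theta\Omega^2.$$

By (4.6), this settles type s. For type x, use in addition $\ell/(\alpha h(\delta))\lesssim\sqrt k\,\beta/L$ and

$$\Omega\beta\langle\varepsilon\rangle\le2+\beta\varepsilon\le2+\min(\delta,\varepsilon)+\sqrt Y.$$

The last inequality is clear if $\varepsilon\le\delta$, and follows from (5.3) otherwise. ∎

**Proposition 5.2.** *For either type and all $m,n$,*

$$\sum_{k\ge1}E\big(W_k/\sqrt k\big)^{5/4}\lesssim\min(m,n).$$

**Proof.** Let $k\ge2$ be regular and condition on $\delta,\varepsilon>0$. By Proposition 5.1,

$$W_k/\sqrt k\lesssim\langle\min(\delta,\varepsilon)\rangle\,\Theta\,(1+L^{-3/2})\,(1+Y)^2.$$

For $k\ge7$, apply Hölder's inequality to the last three factors with exponents $2$, $4$ and $20$. For $2\le k\le6$, use $\Theta\lesssim(1+\sqrt Y)(1+1/z)$, take the exponent $13/10$ for $1+L^{-3/2}$, and take a large exponent for the power of $1+Y$. In both cases Proposition 3.2 gives

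$$\Big(E\big[(W_k/\sqrt k)^{5/4}\mid\delta,\varepsilon\big]\Big)^{4/5}\lesssim\langle\min(\delta,\varepsilon)\rangle\Big(1+\frac1{\sqrt z}+\frac1{z\sqrt k}\Big).$$

Let $\mu=\min(m,n)$. Let $\zeta$ be one of $\delta,\varepsilon$ that comes from a sample of size $\mu$, and let $\zeta'$ be the other. The right side, raised to the power $5/4$, is at most a constant times

$$\zeta^2+\zeta^{-5/8}+(k\zeta\zeta')^{-5/8}\mathbf 1\{\zeta'\le1\}.$$

On $[0,1]$ the binomial probability in (3.3) is $O(N^{-1/2})$, so $f_{N,j}\lesssim\sqrt j$ there. Integrating over $\zeta'$, we obtain

$$E(W_k/\sqrt k)^{5/4}\lesssim E\big[\zeta^2+\zeta^{-5/8};\ \zeta>0\big].$$

Since $\sum_jf_{\mu,j}=\mu\phi$, the sum of these bounds over $k$ is $O(\mu)$.

There remains $k=1$, of type s. By (5.1), $(\Omega-1)^2\le L^{-3/4}(\langle z\rangle|\delta-\varepsilon|)^{-1/4}$. The argument used for small $k$ gives

$$EW_1^{5/4}\lesssim E\Big[(1+z^{-5/4})\big(1+(\langle z\rangle|\delta-\varepsilon|)^{-5/16}\big);\ \delta,\varepsilon>0\Big].$$

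Apply Hölder's inequality with exponents $3/2$ and $3$. The expectation of $z^{-15/8}$ is bounded, because both densities are bounded on $[0,1]$. Given $\delta$, the density of $\varepsilon$ is at most $h(\varepsilon)\le2\langle\delta\rangle$ on the set $\langle\delta\rangle|\delta-\varepsilon|\le1$. Hence the expectation of $(\langle z\rangle|\delta-\varepsilon|)^{-15/16}$ is bounded too. ∎

## 6. The evaluation of $\rho(m,n)$

We first define the limiting integrand. Put $w(u)=uqh=1-q+u^2\sigma^2$. For $\delta,\varepsilon>0$, let the subscripts 1 and 2 denote evaluation at $\delta$ and at $\varepsilon$. Determine $\lambda,\alpha,\beta,\bar\alpha,\bar\beta,D$ from (3.1) with $\omega^2=q_1q_2$. This is a quadratic equation in $\lambda^2$. Put $\tau=\alpha^2/q_1=q_2/\beta^2$ and

$$U_*^2=w_1w_2+(\tau-1)w_1+(\tau^{-1}-1)w_2,\qquad V_*^2=r_1h_1+\frac{\sigma_1^2w_2}{\alpha^2},$$

$$F(\delta,\varepsilon)=\frac2\pi\,\frac{\bar\alpha U_*V_*}{\varepsilon D}\Big(\frac1{h_2}+\frac{\sqrt{q_2}}{\alpha h_1}\Big).\tag{6.1}$$

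When one argument is infinite, define

$$F(\delta,\infty)=0,\qquad F(\infty,\varepsilon)=\frac2\pi\sqrt{(1+\sigma_2^2)\Big(1+\frac{\varepsilon h_2}2\Big)}\,\Big(\frac1{h_2}+\frac1{\sqrt2}\Big).\tag{6.2}$$

Write $F=F^s+F^x$, according to the two summands in the last parentheses.

**Proposition 6.1.** *Suppose that $k\to\infty$ through regular orders, and that $(\delta,\varepsilon)$ tends in probability to a point $(\delta_0,\varepsilon_0)\in(0,\infty]^2$ other than $(\infty,\infty)$. Then $W_k/\sqrt k$ tends in probability to $F^s(\delta_0,\varepsilon_0)$ or $F^x(\delta_0,\varepsilon_0)$, according to the type.*

**Proof.** It suffices to consider deterministic sequences along which $(\delta,\varepsilon)\to(\delta_0,\varepsilon_0)$ and the limits in Proposition 3.2(c) hold. Then $\Delta$, $1-S^2/k$ and $1-T^2/k$ have positive limits, so $\chi\to2/\pi$ by Proposition 4.1. We evaluate the other factors of (4.6), dropping the subscript 0 in the limits.

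Suppose that both limits are finite. Then $\delta T/\sqrt k\to(1-q_1)/\sqrt{q_1}$ and $\varepsilon S/\sqrt k\to(1-q_2)/\sqrt{q_2}$. Substitution in (4.2) and in the definitions of $P$ and $Q$ gives

$$\frac{E_0a}{\sqrt k}\to\sqrt\tau-\frac1{\sqrt\tau},\qquad\frac{E_0a'}{\sqrt k}\to-\frac{\bar\alpha}{\sqrt\tau},\qquad P\to P_*=1+\frac{w_2-1}\tau,\qquad Q\to Q_*=1+(w_1-1)\tau.$$

The variances of $a$ and $a'$ are at most 1, and $E_0\|\tilde v\|^2/l\to P_*$. Thus

$$U^2\to\frac{(\tau-1)^2}\tau+P_*Q_*=U_*^2,\qquad V^2\to\Big(\frac{\bar\alpha^2}\tau+P_*\Big)\frac{\sigma_1^2}{q_1}+\frac{r_1^2}{q_1}=V_*^2.$$

Both limits are positive, since $P_*\ge\bar\beta^2$ and $Q_*\ge\bar\alpha^2$. This gives (6.1).

Suppose that $\delta\to\infty$. Since $\lambda\ge\delta$, we have $\bar\beta\to0$ and $\alpha\sim\omega\to0$. Hence $\bar\alpha,\beta,\Delta,D\to1$. Also $T^2/k\to1/2$, and both $\alpha\delta$ and $\alpha h(\delta)$ tend to $\sqrt{2q_2}$. It follows that

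$$\frac{E_0a}{\sqrt k}\to-\frac{\varepsilon r_2}{\sqrt{q_2}},\qquad\frac{E_0a'}{\sqrt k}\to-\frac1{\sqrt{q_2}},\qquad P\to\frac{\varepsilon^2\sigma_2^2}{q_2},\qquad Q\to1+q_2.$$

Therefore $U^2\to\varepsilon^2(1+\sigma_2^2)$ and $V^2\to1+\varepsilon h_2/2$, which gives $F(\infty,\varepsilon)$.

Finally, suppose that $\varepsilon\to\infty$. Then $\alpha,\Delta,D\to1$ and $\varepsilon\beta$ stays bounded. So $U$ and $V$ stay bounded, and (4.6) gives $W_k/\sqrt k\to0$. ∎

Define $u_t$ by $\bar\Phi(u_t)=t$, with $u_0=\infty$. For $0\le\gamma\le1$, put

$$\kappa(\gamma)=\int_0^{1/2}\sqrt t\,\big[F(u_t,u_{\gamma t})+F(u_{\gamma t},u_t)\big]\,dt.\tag{6.3}$$

**Theorem 6.2.** *The function $\kappa$ is finite, positive and continuous on $[0,1]$. For independent standard normal data and the starting vector $e$,*

$$\lim_{m\to\infty}\ \sup_{n\ge m}\left|\frac{\rho(m,n)}{m^{3/2}}-\kappa\Big(\frac mn\Big)\right|=0.$$

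**Proof.** Take a sequence with $m\to\infty$, $n\ge m$ and $m/n\to\gamma$, and consider one of the four sums in (2.2). Let $t$ be uniform on $(0,1)$, put $k=\lceil tm\rceil$, and draw $W_k$ as in Section 3. By Propositions 2.1 and 3.1, the sum divided by $m^{3/2}$ equals

$$E\big[W_k/\sqrt m\big]+O(m^{-3/2}).$$

By Proposition 5.2, the variables $W_k/\sqrt m$ are bounded in $L^{5/4}$, hence uniformly integrable.

Given $t$, the order statistic from the sample of size $m$ tends in probability to $u_t$, and the one from the sample of size $n$ tends to $u_{\gamma t}$. If $t>1/2$, then $u_t<0$, so $W_k=0$ with probability tending to 1. If $t<1/2$, Proposition 6.1 shows that $W_k/\sqrt m$ tends in probability to $\sqrt t$ times $F^s$ or $F^x$. The arguments are $(u_t,u_{\gamma t})$ for the first two sums and $(u_{\gamma t},u_t)$ for the last two.

Uniform integrability shows that these limits are integrable in $t$ and that the expectations converge. Adding the four sums gives

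$$\rho(m,n)/m^{3/2}\to\kappa(\gamma)<\infty.\tag{6.4}$$

The integrand in (6.3) is positive, so $\kappa(\gamma)>0$.

For continuity, let $\gamma_j\to\gamma$. By (6.4) we can choose $n_j\ge m_j\ge j$ such that $m_j/n_j$ is within $1/j$ of $\gamma_j$ and $\rho(m_j,n_j)/m_j^{3/2}$ is within $1/j$ of $\kappa(\gamma_j)$. Applying (6.4) to this sequence gives $\kappa(\gamma_j)\to\kappa(\gamma)$.

If the convergence in the theorem were not uniform, a violating sequence would have a subsequence along which $m/n$ converges. This contradicts (6.4) and continuity. ∎

The formula simplifies at the two ends. For $\delta=\varepsilon=u$ we have $\tau=1$, $\bar\alpha^2=ur$, $D=2urq$, $U_*=uqh$ and $V_*^2=qh^2$. Substituting $t=\bar\Phi(u)$ in (6.3), with all functions evaluated at $u$, gives

$$\kappa(1)=\frac4\pi\int_0^\infty\sqrt{\frac{\bar\Phi\,q}{ur}}\;h\,\phi\,du,$$

$$\kappa(0)=\frac2\pi\int_0^\infty\sqrt{\bar\Phi\,(1+\sigma^2)\Big(1+\frac{uh}2\Big)}\,\Big(\frac1h+\frac1{\sqrt2}\Big)\phi\,du.$$

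**Theorem 6.3.** *In the same model, $\rho(m,\infty)=\lim_{n\to\infty}\rho(m,n)$ exists and is finite for every $m$. Moreover, $\rho(m,\infty)\sim\kappa(0)m^{3/2}$ as $m\to\infty$.*

**Proof.** Fix $m$. By Propositions 2.1, 3.1 and 5.2, it suffices to show that each $W_k$ occurring in (2.2) converges in distribution.

In the terms $N_k(n,m)$, we have $\delta\to\infty$ in probability, while the law of $\varepsilon$ is fixed. Condition on these variables, with $\varepsilon>0$, and put $\nu=\delta\omega$. The density of $(\hat x,\hat y,\nu)$ is proportional to $\nu^{k-1}M(\nu/\delta;\delta T,\varepsilon S)$. As $\delta\to\infty$ this tends, uniformly for bounded $\nu$, to

$$\nu^{k-1}\exp\big(-\tfrac12\nu^2T^2-\nu\varepsilon ST\big).$$

Since $E\nu\lesssim1$ by Proposition 3.2(a), the laws converge in total variation. For fixed $(\hat x,\hat y,\nu)$, we have $\bar\beta\to0$ and $\bar\alpha,\beta,\Delta,D\to1$, and both $\alpha\delta$ and $\alpha h(\delta)$ tend to $\nu$. All means and variances in (4.1) and (4.2) converge. Hence so do $E_0|Z_1Z_2|$ and $W_k$.

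In the terms $N_k(m,n)$, the same argument applies with $\varepsilon\to\infty$ and $\nu=\varepsilon\omega$. Now $\alpha,D\to1$ and $E_0|Z_1Z_2|$ stays bounded, so the factor $1/\varepsilon$ makes $W_k$ tend to zero.

This proves that the limit exists. Its asymptotic value follows from Theorem 6.2. ∎

**Example.** For $m=1$, the only regular term with a nonzero limit is $N_1^s(n,1)$. In that limit, $\varepsilon+\nu$ is a standard normal variable conditioned to exceed $\varepsilon$, and $W_1=E_0|\varepsilon+\nu+g_0|/h(\varepsilon)$. The term therefore tends to $E[\max(g,0)\,|g+g_0|]=\frac14+\frac1\pi$, where $g,g_0$ are independent standard normal variables. Adding the limits in Proposition 2.1 gives $\rho(1,\infty)=\frac74+\frac1\pi$.

## 7. Conclusion

Under Smale's model, the larger dimension affects the leading term of the average number of steps only through the bounded factor $\kappa(m/n)$. By the numerical values of $\kappa(0)$ and $\kappa(1)$, a large and very elongated problem needs slightly fewer than half as many steps as a square one with the same smaller dimension.

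For square problems, the leading term corresponds to about $0.33\,m^{3/2}$ changes of the optimal basis. This stays below the empirical figure $3m$, quoted in [10] from [7], until $m$ is about 80.

Our results concern the mean, and the proofs use the normal distribution throughout. We have not obtained a rate of convergence, concentration of the number of steps, or monotonicity of $\kappa$. We have also not addressed Megiddo's question about the average conditional on boundedness of the problem.
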